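# Signal response and Deadline TSP have no approximation scheme on almost linear graphs with binary travel times, unless Gap-ETH fails

Claude

*Autonomous unpublished manuscript*

**Abstract.** A patroller who receives a spatially uncertain alarm must reach the suspected targets before their deadlines. This Signal Response Game is easy on linear graphs and $\mathcal{APX}$-hard on arbitrary ones, and it is natural to expect approximation schemes on graphs close to a line. We show that this expectation is false when travel times are written in binary, assuming the randomized Gap Exponential Time Hypothesis (Gap-ETH). Call a graph *almost linear* if its distances agree, within a factor $1+1/|V|$, with those of points on a line. For some constant $\varepsilon>0$, no polynomial-time algorithm distinguishes almost linear instances in which one route covers all the targets from those in which every route misses an $\varepsilon$ fraction of them. Under the same two assumptions, it follows that Deadline TSP has no polynomial-time approximation scheme in doubling metrics, or on graphs of logarithmic pathwidth. The proof shows that deadlines can force one patroller to act as logarithmically many independent patrollers, and that so few patrollers suffice to encode a formula of superlogarithmic size.

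**Keywords:** Security Games, Adversarial Patrolling, Deadline TSP, Hardness of Approximation

## 1. Introduction

In a Patrolling Security Game, a Defender moves on a graph to protect targets from an Attacker. Basilico, De Nittis and Gatti [1] added an alarm system that detects attacks without locating them exactly. They proved that, if the alarm never fails, the Defender should wait at one vertex and respond to signals. The computational core of the model is therefore the *Signal Response Game* (SRG-$v$), in which the Defender randomizes over routes that leave a vertex $v$ and reach targets within their deadlines.

The difficulty of this game depends on the topology. In [1] it is solved in polynomial time on linear and cycle graphs, shown to be $\mathcal{NP}$-hard on trees, and shown to be $\mathcal{APX}$-hard on arbitrary graphs. That work asks which approximation guarantees are attainable, and conjectures that even trees admit no polynomial-time approximation scheme (PTAS). We study how close to a line a graph can be while still admitting no PTAS.

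### 1.1. Motivation scenario

Border surveillance is a standard application of linear graphs. A real border is rarely a single road, since it has parallel tracks, junctions and short dead ends. These features change distances very little, so one would like to treat them as small errors in a linear model.

This is harmless if the patroller may be slightly late: a route planned on the line remains valid after stretching the deadlines by the same small factor. With strict deadlines, one could still hope to absorb the error by giving up a few targets. Our result concerns this second possibility.

### 1.2. Deadlines and approximation

The Defender's best-response problem is *Deadline TSP*, which asks for a route collecting the largest reward from targets reached on time. On a path with unit rewards, a dynamic program solves it exactly. Its states record the interval visited, the current end of that interval, and the number of targets served.

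Without deadlines, low dimension is enough for a PTAS: TSP has one in every metric of bounded doubling dimension [2]. With deadlines, Ren and Salavatipour [3] obtained a $(1+\varepsilon)$-approximation in time $n^{O((\log\Delta/\varepsilon)^{2\kappa+2})}$, for doubling dimension $\kappa$ and integer distances at most $\Delta$. They obtained a similar scheme for bounded treewidth.

The $\mathcal{APX}$-hardness proof of [1] starts from TSP with distances 1 and 2. Those metrics have large doubling dimension, so that proof does not exclude a PTAS for low-dimensional graphs.

### 1.3. Contributions

We prove that, under randomized Gap-ETH and with binary travel times, neither SRG-$v$ nor Deadline TSP has a PTAS on almost linear graphs. The result holds with one signal, equal target values and pathwidth $O(\log|V|)$, and also when the Defender chooses its starting vertex. To our knowledge, it is the first result excluding a PTAS for Deadline TSP in doubling metrics. In particular, under the same hypothesis, the scheme of [3] cannot be made polynomial for arbitrary $\Delta$.

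The proof has two parts.

- We encode a formula with $m$ clauses as a covering problem for only $K=O(m\log\log m/\log m)$ patrollers, each with a prescribed entrance and exit. A patroller remembers many earlier choices because it must retrace them to reach its exit.
- We replace the $K$ patrollers with one, which sweeps at most $4^K$ copies of the covering problem arranged along a line. Skipping targets saves time, but the saving helps in at most half of the copies.

The constant in our lower bound is small, and our travel times are exponentially large. We do not settle the case of trees or that of unit travel times. Nor do we decide whether arbitrary graphs admit a constant-factor approximation.

### 1.4. Paper structure

Section 2 gives the model, the questions and the main theorem. Section 3 treats the covering problem with $K$ patrollers. Section 4 reduces it to the game with one patroller. Section 5 discusses related works and Section 6 concludes. Appendix A lists the notation.

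## 2. Problem statement

### 2.1. Game model

The environment is a connected undirected graph $G=(V,E)$. Edges have positive integer travel times written in binary, as in the hardness result for trees in [1]. We write $\omega^*_{u,v}$ for the shortest travel time between $u$ and $v$.

Each target $t\in T\subseteq V$ has a value $\pi(t)$ and a penetration time $d(t)$, which acts as its deadline. A *route* is a walk that starts at time 0. It *covers* $t$ if it visits $t$ by time $d(t)$.

We need only the case of a single signal, raised by every target, with $\pi(t)=1$ for all $t$. In SRG-$v$, the Defender chooses a distribution over routes from $v$ and the Attacker chooses a target. The Defender's utility is the probability that this target is covered. In the *Patrolling Game* (PG), the Defender also chooses $v$. Deadline TSP with unit rewards asks for a route from $v$ that covers the most targets.

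**Definition 1 (Almost linear graph).** A graph is *almost linear* if there is a map $\varphi:V\to\mathbb R$ such that, for all $u,v\in V$,
$$|\varphi(u)-\varphi(v)|\le\omega^*_{u,v}\le\Big(1+\frac1{|V|}\Big)|\varphi(u)-\varphi(v)|.$$

Such a graph has doubling dimension at most 3. Indeed, $\varphi$ maps a ball of radius $r$ into an interval of length $2r$. Cutting that interval into eight equal parts splits the ball into sets of diameter at most $r/2$.

### 2.2. The computational questions

**Question 1.** Does Deadline TSP have a PTAS on almost linear graphs?

**Question 2.** On such graphs, can the optimal utility in SRG-$v$ or in the PG be approximated arbitrarily well in polynomial time?

We use the randomized form of Gap-ETH [4, 5, 6]. The linear-size gap-preserving reductions of [7, 8] allow us to state it for formulas with bounded occurrences.

**Hypothesis (Gap-ETH).** There is a constant $\gamma>0$ for which no randomized algorithm solves the following problem in time $2^{o(m)}$.

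- INSTANCE: a formula $\Phi$ with $m$ clauses. Each clause has three literals on distinct variables, and each variable occurs in at most five clauses.
- QUESTION: is $\Phi$ satisfiable, or does every assignment violate at least $\gamma m$ clauses?

Under this hypothesis, the following theorem answers both questions negatively.

**Theorem 1.** *Assume Gap-ETH. There is a constant $\varepsilon>0$ such that no randomized algorithm running in time*
$$|V|^{o(\log\log|V|/\log\log\log|V|)}$$
*distinguishes the following two cases:*

*(a) some route from the given vertex $v$ covers all the targets;*

*(b) every route, from any vertex, covers at most $(1-\varepsilon)|T|$ targets.*

*This holds for almost linear graphs of pathwidth $O(\log|V|)$, whose travel and penetration times have $O(|V|\log|V|)$ bits.*

## 3. Covering with parallel lanes

In this section we show that few patrollers with prescribed endpoints can encode a much larger formula. Section 3.1 defines the problem, Section 3.2 gives the reduction, and Section 3.3 analyses it.

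### 3.1. Lane systems

**Definition 2 (Lane system).** A *lane system* is a directed multigraph whose vertices lie in layers $1,\dots,H$, with every edge going to a higher layer. Some vertices are *marked*. Each *lane* $l\in\{1,\dots,K\}$ has an *entrance* in layer 1 and an *exit* in layer $H$. These $2K$ distinct vertices are the *gates*.

**Definition 3 (Plan).** A *plan* is a tuple $(Q_1,\dots,Q_K)$ of directed paths, possibly empty. Path $Q_l$ is *loyal* if it contains both gates of lane $l$. The *cost* of the plan is the number of marked vertices on none of its paths, plus $H$ times the number of paths that are not loyal.

Let $h=\lfloor c\log m/\log\log m\rfloor$, where $c>0$ is a sufficiently small absolute constant. Throughout, $m$ is sufficiently large.

**Theorem 2.** *A randomized polynomial-time algorithm maps $\Phi$ to a lane system with $O(m)$ vertices, $7m$ marked vertices, $H=7h+2$ layers and $K=\Theta(m/h)$ lanes. With probability $1-o(1)$:*

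*(a) if $\Phi$ is satisfiable, some plan has cost 0;*

*(b) if every assignment violates at least $\gamma m$ clauses, every plan has cost at least $\gamma m/2$.*

### 3.2. The reduction

*Zones.* Let $n\le 3m$ be the number of variables that occur in $\Phi$. A *link* is a pair $(x,C)$ such that variable $x$ occurs in clause $C$. There are $3m$ links.

Give every variable and every clause an independent uniform *zone* in $\{1,\dots,h\}$. The *group* $(a,b)$ consists of the links whose variable has zone $a$ and whose clause has zone $b$.

A link shares its variable or its clause with at most six others, so the size of each group has variance $O(m)$. By Chebyshev's inequality and a union bound, the following hold with probability $1-o(1)$:

- every group has at most $q=\lceil 3m/h^2+m^{2/3}\rceil$ links;
- every zone has at most $n/h+m^{2/3}$ variables.

The algorithm aborts otherwise. We add dummy links until every group has exactly $q$ links. The total number of links is then
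$$h^2q=3m+o(m).\tag{1}$$

*Vertices.* Each link has two *options*, true and false. An option $o$ has a *left vertex* $L(o)$ and a *right vertex* $R(o)$.

- The vertex $L(o)$ belongs to $o$ alone. It is marked unless the link is a dummy.
- If $o$ is the true option of a link $(x,C)$, then $R(o)$ is a marked vertex representing $C$. The three links of $C$ share this vertex.
- For every other option, $R(o)$ is a private unmarked vertex.

Thus $7m$ vertices are marked. Given an assignment, an option of a link $(x,C)$ *agrees* if it equals the truth value of the literal of $x$ in $C$.

*Layers.* The entrances form the first layer. Then come six layers for each zone $a=1,\dots,h$. The first five hold the left vertices of the groups $(a,\cdot)$. The $i$-th link of a variable uses the $i$-th of these layers, and dummy links use the first. The sixth holds *junctions*, introduced below.

Next comes one layer for each $b=h,h-1,\dots,1$, in this order, holding the right vertices of the groups $(\cdot,b)$. The exits form the last layer.

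*Variable lanes.* We create $\lceil n/h+m^{2/3}\rceil+11$ variable lanes. We assign variables to them greedily, so that two variables sharing a zone or a clause get different lanes. This is possible because a variable shares a clause with at most ten others.

A variable lane runs from its entrance through one private junction per zone, and then along a single edge to its exit. If it has no variable in zone $a$, it reaches the junction of that zone by a single edge. If it has a variable $x$ there, it reaches the junction by either of two parallel *tracks*, one for each value of $x$. The track for a value visits the left vertices of those options of links of $x$ that disagree with that value.

Different variable lanes are vertex-disjoint.

*Link lanes.* A *diagonal* is the set of groups $(a,b)$ with a fixed difference $a-b$. There are $2h-1$ diagonals. For each of them, let $O_1,\dots,O_r$ be the option sets of its groups, in order of increasing $a$. We create $q$ link lanes for the diagonal. We regard them as a further set $O_0$ of options, with $L(o)$ the entrance and $R(o)$ the exit.

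For $i=1,\dots,r$, each pair $(o,o')\in O_{i-1}\times O_i$ becomes a *join* independently with probability
$$\mu=\lceil10\ln q\rceil/q.$$
A join creates two edges: its *left copy* $L(o)\to L(o')$ and its *right copy* $R(o')\to R(o)$. For every $o\in O_r$ we also add the *crossing edge* $L(o)\to R(o)$.

All edges go to higher layers. The number of lanes, variable and link lanes together, is $K=\Theta(m/h)$.

### 3.3. Analysis

A loyal path of a variable lane is *canonical* if it uses only edges of that lane. A loyal path of a link lane $o_0$ is canonical if it has the form
$$L(o_0),L(o_1),\dots,L(o_r),R(o_r),\dots,R(o_1),R(o_0),\qquad o_i\in O_i,$$
within the diagonal of that lane.

Paths can change lanes wherever they meet. The next lemma shows that a path that does so can rarely return to its own exit.

**Lemma 3.** *With probability $1-o(1)$, for all but at most $m^{2/3}$ lanes, every loyal path is canonical.*

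*Proof.* We proceed in three steps.

*An auxiliary graph.* Let $G_0$ be the undirected graph on the vertices of the lane system with the following edges:

- the edges of the variable lanes;
- an edge between the two gates of each variable lane;
- the edge $L(o)R(o)$ for every option $o$, including those in the sets $O_0$.

Its maximum degree is at most 4. Obtain $G_1$ by adding the single edge $L(o)L(o')$ for each join $(o,o')$.

Call a lane *faulty* if its entrance is within distance $3H$ in $G_1$ of a cycle that has length at most $3H$ and contains a join.

*Few lanes are faulty.* A vertex has at most $4q$ potential joins. Put $D=4+4q\mu=O(\log m)$. By independence, the expected number of simple paths with $i$ edges from a given vertex is at most $D^i$.

A faulty lane is witnessed by a cycle together with a shortest path from the cycle to the entrance. To count witnesses, choose in turn:

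1. one end of a join on the cycle, in $O(m)$ ways;
2. the rest of the cycle, as a simple path;
3. the closing join, which is present with probability at most $\mu$;
4. a vertex of the cycle and a simple path from it, using no edge of the cycle.

The expected number of witnesses is at most
$$O(m)\cdot D^{3H}\cdot\mu\cdot3H\cdot D^{3H+1}=(\log m)^{O(h)},$$
because $m\mu=O(h^2\log m)$. This is at most $\sqrt m$ if $c$ is small enough. By Markov's inequality, at most $m^{2/3}$ lanes are faulty with probability $1-o(1)$.

*The other lanes have only canonical loyal paths.* Let $Q$ be a loyal path of a lane that is not faulty. Replace each right copy $R(o')\to R(o)$ in $Q$ by the walk $R(o'),L(o'),L(o),R(o)$. Then add the edge from the exit back to the entrance. The result is a closed walk in $G_1$ of length at most $3H$.

Since the lane is not faulty, every join on this walk is a bridge of the subgraph formed by the walk. A closed walk crosses each bridge an even number of times. Hence $Q$ uses the left copy of a join if and only if it uses the right copy.

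All left copies on $Q$ precede all right copies. Contracting the other edges of the subgraph gives a tree, in which the left copies trace a path. The right copies must retrace this path, so they occur in reverse order.

Suppose the lane is a variable lane. No right copy can lie on a path to its exit. So $Q$ uses no join, and it is canonical.

Suppose it is a link lane $o_0$. Then $Q$ uses exactly one crossing edge, followed only by right copies. Let $(o'_1,o_1),\dots,(o'_k,o_k)$ be its joins, in the order of their left copies. Here $o'_1=o_0$. Let $o'_{k+1}$ be the option whose crossing edge is used. For every $i\le k$:

- $R(o'_{i+1})=R(o_i)$, because the right copies occur in reverse order;
- $L(o'_{i+1})$ is reached from $L(o_i)$ using only edges of variable lanes.

If $o'_{i+1}\ne o_i$, the first fact makes them options of two different links of one clause. The variables of those links lie on different variable lanes, which contradicts the second fact. Thus $o'_{i+1}=o_i$ for all $i$, and $Q$ is canonical. $\square$

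*Proof of Theorem 2.*

*Part (a).* Fix a satisfying assignment before the joins are drawn. Select the agreeing option of each real link, one option of each dummy link, and all options in each $O_0$. Every set $O_i$ then has exactly $q$ selected options.

Between two consecutive sets, the joins on selected options form a random bipartite graph with edge probability $\mu$. By Hall's theorem, if it has no perfect matching, then there are sets of sizes $k$ and $q+1-k$ on opposite sides with no edge between them. This has probability at most
$$2\sum_{1\le k\le(q+1)/2}q^{2k}e^{-\mu kq/2}=O(q^{-3}).$$
There are $h^2$ such graphs, so with probability $1-o(1)$ all have perfect matchings.

These matchings give canonical paths for all link lanes, and the paths visit both vertices of every selected option. In particular, they visit every clause vertex, since each clause has a true literal. The variable lanes follow the tracks of the assignment and visit the remaining marked left vertices. The plan has cost 0.

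*Part (b).* Assume the conclusion of Lemma 3. Take a plan with $J$ paths that are not loyal. Discard these paths and the at most $m^{2/3}$ loyal paths that are not canonical.

The remaining variable paths define a partial assignment, which we complete arbitrarily. Let $W$ consist of the $3m$ left vertices of agreeing options and the vertices of violated clauses. Then $|W|\ge3m+\gamma m$.

The remaining variable paths avoid $W$. Each option contributes at most one vertex of $W$: if its left vertex is in $W$, it agrees, so its right vertex is not a violated clause. The remaining link paths use at most $h^2q$ options of links. Finally, each discarded path has at most $H$ vertices.

The cost of the plan is therefore at least
$$\big(3m+\gamma m-h^2q-H(J+m^{2/3})\big)+HJ=\gamma m-o(m),$$
by (1). This is at least $\gamma m/2$. $\square$

## 4. Signal response game on almost linear graphs

We now replace the $K$ lanes with one patroller. Section 4.1 builds the environment, Sections 4.2 and 4.3 analyse its routes, and Section 4.4 proves Theorem 1.

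### 4.1. The environment

Fix a lane system with $K$ lanes and $H$ layers.

*Cells.* Let $Z$ be the set of binary strings of length $2K$ with exactly $K$ ones. Each $z\in Z$ is a *cell*, which will hold one copy of the lane system. For a string $u$, let $Z(u)$ be the set of cells with prefix $u$.

Cells occupy adjacent intervals of a line, in reflected binary order. Precisely, each nonempty $Z(u)$ occupies an interval $I(u)$. The *front* of $I(u)$ is its left end if $u$ has an even number of ones, and its right end otherwise. The other end is its *back*. When both $Z(u0)$ and $Z(u1)$ are nonempty, we place $I(u0)$ at the front of $I(u)$.

It follows that $I(u0)$ has the same front as $I(u)$. The back of $I(u1)$ touches $I(u0)$, or equals the front of $I(u)$ if $Z(u0)$ is empty.

*Sweeps.* Every string $u1$ with $Z(u1)\ne\emptyset$ defines a *sweep*, which crosses $I(u1)$ from back to front. Its *type* is the number of ones in $u1$. We number the sweeps $j=1,2,\dots$ in lexicographic order, with prefixes first. We write $I_j$ for the interval of sweep $j$.

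Each cell $z$ is crossed by exactly $K$ sweeps, one of each type. They correspond to the prefixes of $z$ that end in a one. Let $j(z)$ be the last of them.

**Example 1.** For $K=2$, the cells from left to right are
$$0011,\ 0110,\ 0101,\ 1100,\ 1010,\ 1001.$$
The sweeps, in order, are $001,0011,01,0101,011,1,1001,101,11$. Cell $1010$ is crossed rightwards by sweep $1$ and leftwards by sweep $101$.

*Scales.* Let $N$ be the number of vertices of the graph described below. It does not depend on the travel times, and we assume $N\ge20$. Put
$$\Lambda=N^3,\qquad s_j=\Lambda^{3j},\qquad r_z=\Lambda s_{j(z)},\qquad \ell_z=\Lambda^2s_{j(z)}.$$

*Graph.* Cell $z$ has length $(H+1)\ell_z$. Each of its ends is a vertex called a *port*, and adjacent cells share a port. The $H$ layers of its copy of the lane system lie between the ports, at spacing $\ell_z$. The position of a vertex on the line is its *level* $y(v)$. The cell has three kinds of undirected edges.

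- *Horizontal edges.* These are the edges of the lane system, edges from the left port to all entrances, and edges from all exits to the right port. They also include a *spine*, a path between the ports with one new vertex in each layer. The travel time of a horizontal edge is the difference of the levels of its ends.
- *Rungs.* In each layer we add a path through all its vertices, starting at the spine vertex. Each rung has travel time $r_z$.
- *Posts.* To each gate of lane $l$ we attach a path of $H$ new vertices. Its edges have travel time $s_j$, where $j$ is the sweep of type $l$ that crosses $z$. The vertices of a post have the level of their gate.

*Targets.* The targets are the marked vertices and the new vertices of the posts. A target on a post is assigned to the sweep that defines that post. A marked vertex of cell $z$ is assigned to sweep $j(z)$.

For a sweep $j$, let $\tau_j$ be the total length of the sweeps whose strings are proper prefixes of its string. Let $p_j(v)$ be the signed distance from the back of $I_j$ to $y(v)$, measured towards the front of $I_j$. A target $t$ assigned to sweep $j$ has penetration time
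$$d(t)=\tau_j+p_j(t)+3Ns_j.\tag{2}$$
The starting vertex is the leftmost port.

There are at most $N$ sweeps, and the cells contain at most $N$ spacings in total. So all times have $O(N\log N)$ bits.

The next lemma says that everything in $I(u0)$ is negligible on the scale of sweep $u1$.

**Lemma 4.** *Let $j$ be the sweep $u1$, and suppose $Z(u0)\neq\emptyset$. Then $|I(u0)|\le s_j/N^2$. Moreover, every target in a cell of $Z(u0)$ has penetration time at most $\tau_j+s_j/10$.*

*Proof.* Every $z\in Z(u0)$ has $j(z)<j$, so $\ell_z\le s_j/\Lambda$. Summing over at most $N$ spacings gives the first claim.

A sweep $j'$ that crosses such a cell is either a prefix of $u$ or an extension of $u0$. In both cases $j'<j$ and
$$\tau_{j'}+|I_{j'}|\le\tau_j+K|I(u0)|.$$
By (2), the penetration time is at most $\tau_j+s_j/N+3Ns_{j-1}\le\tau_j+s_j/10$. $\square$

**Lemma 5.** *The graph is almost linear.*

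*Proof.* Call the set of vertices of one level a *cluster*. A port is a cluster by itself. Any other cluster of cell $z$ is a tree of rungs and posts, with diameter at most $Nr_z=\ell_z/N^2$. Let $\psi(v)$ be $y(v)$ plus the distance from $v$ to the spine vertex of its cluster. For a port, put $\psi(v)=y(v)$.

Suppose $u$ and $v$ are in different clusters, and let $Y=|y(u)-y(v)|$. Both clusters have diameter at most $Y/N^2$. Travelling along the spines shows that $Y\le\omega^*_{u,v}\le(1+2/N^2)Y$. Also, $|\psi(u)-\psi(v)|$ lies within $(1\pm2/N^2)Y$.

Suppose they are in the same cluster. A shortest path stays in the cluster, since leaving and returning costs at least $2\ell_z$. If they lie on the same post, counting its gate, then $\omega^*_{u,v}=|\psi(u)-\psi(v)|$. Otherwise they are separated by $i\ge1$ rungs. Each post has length at most $r_z/N^2$, so both quantities lie within $(1\pm2/N^2)\,ir_z$.

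In every case the two quantities differ by a factor of at most $\beta=(1+2/N^2)/(1-2/N^2)$. Since $\beta^2\le1+1/N$, the map $\varphi=\psi/\beta$ satisfies Definition 1. $\square$

### 4.2. A covering route

**Lemma 6.** *If the lane system has a plan of cost 0, some route from the leftmost port covers all the targets.*

*Proof.* Let $(Q_1,\dots,Q_K)$ be the plan. Define a procedure $\mathrm{Visit}(u)$, which starts at the front of $I(u)$ and stays within $I(u)$.

1. If $Z(u0)\ne\emptyset$, perform $\mathrm{Visit}(u0)$.
2. If $Z(u1)\ne\emptyset$, move along the spines to the back of $I(u1)$, perform sweep $u1$, and then perform $\mathrm{Visit}(u1)$.

A sweep of type $l$ crosses each cell along $Q_l$, or along its reverse. At each of the two gates it walks to the end of the post and back. Our route is $\mathrm{Visit}$ applied to the empty string. It performs the sweeps in the order of their numbers.

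Consider a vertex $t$ visited during sweep $j$. The time elapsed has three parts.

- The horizontal moves of sweep $j$ and of the sweeps that are its prefixes take $\tau_j+p_j(t)$.
- Posts take at most $2Ns_j$.
- All other moves lie in intervals $I(u0)$ such that $u1$ is sweep $j$ or one of its prefixes. They form at most $2N$ monotone trips. By Lemma 4, they take at most $2N\cdot s_j/N^2\le s_j$.

So $t$ is reached by time $\tau_j+p_j(t)+3Ns_j$, and every post is covered.

A marked vertex of cell $z$ lies on some $Q_l$, so a sweep $j$ crossing $z$ visits it. If $j=j(z)$, the visit is on time by (2). Otherwise it takes place by time $\tau_j+|I_j|+3Ns_j\le\tau_{j(z)}+3Ns_{j(z)}$, which is also on time. $\square$

### 4.3. Arbitrary routes

A route that skips $I(u0)$ can save enough time to move freely in $I(u1)$. We show that this helps in at most half of the cells, and that in every other cell the route behaves like a plan.

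Fix a route from any vertex. For a cell $z$, we examine the prefixes $u$ of $z$ that have fewer than $K$ ones, in order of length. We keep a time $\theta$, initially 0. Let $j$ be the sweep $u1$. We say that $u$ is *met* if $Z(u0)\ne\emptyset$ and, at some time in
$$[\theta,\ \tau_j+s_j/10],$$
the route is at a vertex whose level lies in $I(u0)$.

- If $u$ is met and the next bit of $z$ is 1, we replace $\theta$ by the first such time, call this time a *checkpoint*, and continue.
- If $u$ is met and the next bit is 0, we continue with the same $\theta$.
- If $u$ is not met, we stop. The cell is *exposed* if the next bit is 1, and *abandoned* if it is 0.

If we never stop, the cell has $K$ checkpoints and is neither exposed nor abandoned.

**Lemma 7.** *At most half of the cells are exposed.*

*Proof.* Draw $z$ uniformly from $Z$. Whether the examination stops at a prefix $u$ depends only on $u$. Given that $z$ begins with $u$, its remaining bits are in uniformly random order. So its next bit and its last bit are equally likely to be 1.

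The events of stopping at different prefixes are disjoint. Summing over them, the probability that $z$ is exposed is at most the probability that its last bit is 1. That probability is $1/2$. $\square$

**Lemma 8.** *If every plan has cost at least $B$, the route misses at least $B$ targets in every cell that is not exposed.*

*Proof.* Fix such a cell $z$. Let its sweeps be $u_11,\dots,u_K1$. Within this proof we index them by type, writing $\tau_l,s_l,p_l,I_l$ for the sweep of type $l$. Thus $\tau_1=0$ and $\tau_{l+1}=\tau_l+|I_l|$. Let $\theta_1\le\dots\le\theta_k$ be the checkpoints of $z$.

*Checkpoint times.* At time $\theta_l$ the route is in $I(u_l0)$, where $p_l\le0$. At time $\theta_{l+1}$ it is in $I(u_{l+1}0)$. This interval contains the front of $I_l$ and, by Lemma 4, has length at most $s_{l+1}/10$. So between these two times $p_l$ increases by at least
$$|I_l|-s_{l+1}/10.\tag{3}$$
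The elapsed time is at least this increase. Since the scales grow geometrically, induction gives
$$\tau_l-s_l/5\le\theta_l\le\tau_l+s_l/10.\tag{4}$$

*Periods.* For $l<k$, *period $l$* is the interval $[\theta_l,\theta_{l+1}]$. If $k=K$, period $K$ runs from $\theta_K$ to the last later visit that covers a target of $z$. It is empty if there is no such visit.

Every visit that covers a target of $z$ lies in one of these periods. To see this, note two facts.

- No target of $z$ is visited before $\theta_1$. Such a target is at distance at least $\ell_z$ from $I(u_10)$, whereas $\theta_1\le s_1/10<\ell_z$.
- If $k<K$, the cell is abandoned at some prefix $u$, and $z\in Z(u0)$. By Lemma 4, all its penetration times expire before the route next visits $I(u0)$ after $\theta_k$. If $k=0$, the same holds from time 0.

*Waste.* The *waste* of period $l$ is its duration minus the increase of $p_l$. A horizontal edge traversed in the direction of the sweep adds no waste. Any other edge traversal adds at least its travel time. For $l<k$, inequalities (3) and (4) bound the waste by
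$$s_{l+1}/5+s_l/5<s_{l+1}.\tag{5}$$

If period $K$ is nonempty, it ends at a target $t$ of $z$ by time $d(t)\le\tau_K+p_K(t)+3Ns_K$. By (4), its waste is at most $3Ns_K+s_K/5<r_z$.

In every period the waste is therefore below $r_z$. So the route uses no rung of $z$, and it traverses no horizontal edge of $z$ against the direction of the sweep. Consequently, the vertices of the lane system of $z$ visited in period $l$ form one directed path $Q_l$, read forwards or backwards. Let $Q_l$ be empty if there is no period $l$. Every covered marked vertex of $z$ lies on a path of the plan $(Q_1,\dots,Q_K)$.

*Posts.* We claim that a post of lane $l'$ in $z$ can have a target covered only in period $l'$. Consider a period $l\neq l'$.

If $l<l'$, entering the post wastes at least $s_{l'}\ge s_{l+1}$, contradicting (5).

If $l>l'$, the post has $p_l\ge\ell_z$. By (4), it is reached no earlier than $\tau_l-s_l/5+\ell_z$. Its penetration times are at most $\tau_l+3Ns_l$, which is smaller. This proves the claim.

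Hence, if $Q_l$ is not loyal, one of the two posts of lane $l$ is missed entirely, and that post has $H$ targets. The number of targets missed in $z$ is thus at least the cost of the plan, which is at least $B$. $\square$

### 4.4. Complexity results

*Proof of Theorem 1.* Apply Theorem 2 to $\Phi$, and build the environment of Section 4.1 from the resulting lane system. It is almost linear by Lemma 5.

*Gap.* Each cell has $7m+2KH$ targets, which is at most $c'm$ for an absolute constant $c'$. With probability $1-o(1)$, the following statements hold.

If $\Phi$ is satisfiable, Lemma 6 gives case (a). If every assignment violates at least $\gamma m$ clauses, Lemmas 7 and 8 show that every route misses at least $\gamma m/2$ targets in each of at least half of the cells. This gives case (b) with $\varepsilon=\gamma/(4c')$.

*Size.* We have $2^K\le|Z|\le4^K$, and each cell has $O(m)$ vertices. Therefore
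$$\log N=\Theta(K)=\Theta\Big(\frac{m\log\log m}{\log m}\Big),\qquad\log\log N=\Theta(\log m).$$
The construction takes time polynomial in $N$. An algorithm with the running time in the theorem would thus solve the problem in Gap-ETH in time $2^{o(m)}$.

*Pathwidth.* Within a cell, keep in every bag the two ports, all gates, and both ends of every crossing edge. These are $O(K)$ vertices. Every other horizontal edge or rung lies within twelve consecutive layers, and each layer has $O(K)$ vertices.

Sliding a window of twelve layers across the cell gives a path decomposition of width $O(K)$. Posts need only two more vertices per bag. The decompositions of consecutive cells can be concatenated at their common port. The pathwidth is therefore $O(K)=O(\log N)$. $\square$

**Corollary 9.** *Assume Gap-ETH, and let travel times be written in binary. There is a constant $\varepsilon>0$ such that, on almost linear graphs of pathwidth $O(\log|V|)$, no randomized polynomial-time algorithm can do any of the following:*

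1. *approximate Deadline TSP with unit rewards within a ratio greater than $1-\varepsilon$;*
2. *approximate the Defender's optimal utility in SRG-$v$ or in the PG within a ratio greater than $1-\varepsilon$, or within an additive error less than $\varepsilon/2$, even with one signal and equal values.*

*In particular, under these assumptions, Deadline TSP has no PTAS in metrics of doubling dimension at most 3. It also has no approximation scheme that, for each fixed accuracy, runs in $2^{O(w)}$ times polynomial time on graphs of treewidth $w$.*

*Proof.* The first item is immediate from Theorem 1.

For the second, the Defender's optimal utility is 1 in case (a). In case (b), attacking a uniformly random target holds every route, from every starting vertex, to utility at most $1-\varepsilon$. Either approximation would distinguish the two cases.

The final statements follow because the instances have doubling dimension at most 3 and treewidth $O(\log|V|)$. $\square$

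**Remark 1.** The exponentially large travel times are used in Lemma 4. They make the time saved in one part of the environment negligible in the next. Replacing them with paths of unit edges would destroy the size bound.

### 4.5. Summary of results

Table 1 places the new bound among earlier results.

| Topology | Travel times | Result |
|---|---|---|
| Linear, cycle | unit | SRG-$v$ in polynomial time [1] |
| Tree | binary | SRG-$v$ is $\mathcal{NP}$-hard [1]; a PTAS remains open |
| Bounded doubling dimension or treewidth | integers up to $\Delta$ | scheme for Deadline TSP in time $n^{\mathrm{poly}(\log\Delta/\varepsilon)}$ [3] |
| Almost linear, logarithmic pathwidth | binary | no PTAS for either problem under Gap-ETH (Corollary 9) |
| Arbitrary | binary | SRG-$v$ is $\mathcal{APX}$-hard [1]; $O(\log n)$-approximation for Deadline TSP [9] |

*Table 1: Approximability by topology.*

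## 5. Related works

The game studied here is due to Basilico, De Nittis and Gatti [1], who also considered several defensive resources [10]. They identified its relation to Deadline TSP as a way to close the approximation gap.

For Deadline TSP on arbitrary metrics, Bansal, Blum, Chawla and Meyerson [9] gave a logarithmic approximation. Friggstad and Swamy [11] obtained a constant ratio in time $n^{O(\log(n\Delta))}$. On trees, Farbstein and Levin [12] gave a scheme that may violate deadlines by a factor $1+\varepsilon$.

The closest work is the scheme of Ren and Salavatipour [3], which respects all deadlines. Both [3] and [11] cut a route into parts of geometrically growing excess, and they save time by skipping some targets. Our construction is designed so that such savings expire quickly. The waste used in Lemma 8 is a version of the excess of Blum et al. [13].

Some ingredients of the proof are known in other settings. Lokshtanov, Marx and Saurabh [14] exploited the fact that $K$ paths can carry about $K\log K$ bits through a cut, in lower bounds for exact disjoint-paths algorithms. Section 3 needs a version with a constant gap, which it obtains from mirrored random edges. The matching estimate in Theorem 2 is the classical one of Erdős and Rényi [15]. Lemma 7 is the argument behind the card puzzle "Next card red" [16].

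## 6. Conclusions and future research

Under randomized Gap-ETH and with binary travel times, we have shown that SRG-$v$ and Deadline TSP have no PTAS on graphs whose distances are within a factor $1+1/|V|$ of those of a line. Geometric simplicity alone is thus not enough for approximation schemes when deadlines are strict. The difficulty comes from crossing the same region many times, with each crossing bound by a different deadline.

Several questions remain open. The conjecture of [1] concerns trees, where our construction does not apply because it needs many alternative shortest paths. The random joins are not planar, so planar graphs and the Euclidean plane are also left open. It would be interesting to replace Gap-ETH with the Exponential Time Hypothesis, and to determine the best polynomial-time ratio on almost linear graphs.

## Appendix A. Notation

| Symbol | Meaning |
|---|---|
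| $T$, $d(t)$, $\omega^*_{u,v}$ | targets, penetration time, shortest travel time |
| $\Phi$, $m$, $\gamma$ | formula, number of clauses, gap in Gap-ETH |
| $K$, $H$ | numbers of lanes and of layers |
| $h$, $q$, $\mu$ | number of zones, links per group, join probability |
| $L(o)$, $R(o)$ | left and right vertices of option $o$ |
| $Z(u)$, $I(u)$ | cells with prefix $u$, and the interval they occupy |
| $N$, $\Lambda$ | number of vertices, and $N^3$ |
| $s_j$, $\tau_j$, $p_j$ | scale, nominal starting time and progress function of sweep $j$ |
| $j(z)$, $r_z$, $\ell_z$ | last sweep, rung length and layer spacing of cell $z$ |
| $\theta_l$ | $l$-th checkpoint of a cell |
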